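# Topology-Free Regret for Distributed Online Learning over Data Center Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data centers that learn online hear about each other's data only after a delay. Known regret bounds for convex losses therefore multiply $\sqrt T$ by a factor that grows with the network, and for the worst-placed center this factor is necessary. We show that it disappears for the system as a whole. Take any connected network of diameter $D$ and adversarial, nonsmooth convex losses in dimension $n$. We give an algorithm whose mean regret over the centers is $O(\sqrt T+D\sqrt{n\ln T})$. As $T$ grows, the minimax value is $(1+o(1))\sqrt T$, the same as for a single machine that holds all the data. A lower bound for the hinge loss identifies the full rate on paths, rings and grids as $\sqrt T+\min\{D\sqrt n,\sqrt{DT},T\}$, up to a factor $O(\sqrt{\ln(nD)})$. Under a Lasso constraint, the leading term remains free of the topology when all messages are differentially private.

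## I. Introduction

A large online service keeps its data in many centers. Each center must answer its users at once, and it can talk only to its neighbors. A basic question is how much accuracy this costs. Throughout, losses are 1-Lipschitz and averaged over the centers, and models lie in the unit ball.

Li et al. [1] study private and sparse learning in this setting. They measure regret at the average of the centers' models and state that the topology has little influence on it. Their proof does not establish this, because it treats subgradients at the local models as subgradients at the average. Their simulations support the statement, and we ask whether any algorithm makes it true.

The rest of the literature suggests a negative answer. The bounds in [2], [3] multiply $\sqrt T$ by a power of $1/\rho$, where $\rho$ is the spectral gap. Wan et al. [4] obtain $\tilde O(\rho^{-1/4}\sqrt T)$ and a nearly matching lower bound. On a ring this rate is about $\sqrt{DT}$. Recent work on compressed messages [5] and delayed feedback [6] also has multiplicative network factors. However, these lower bounds concern one center placed far from the informative data. They do not apply to the averaged model of [1], or to the mean of the centers' regrets used in [3].

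Leading terms free of the network are known in stochastic optimization [7] and for a fixed objective [8]. They are also immediate for unconstrained linear losses, where averaging commutes with gradient descent. To our knowledge, none was known for adversarial convex losses. The difficulty is that a kink in the loss penalizes disagreement between centers to first order.

Our algorithm lets each center react to its own data inside a small ellipsoid, taken from the covariance of a shared Gibbs density. Averaged over the centers, these reactions cancel the cost of delay for the linear part of the loss. If the loss bends inside the ellipsoid, the bend removes mass from the density, and the resulting gain in potential pays for the disagreement.

Several tools are borrowed. Playing the mean of continuous exponential weights appears in [9], Gaussian-weighted centroids in [10], and regularized Gibbs densities in [11]. Alternating copies of a learner to absorb delay is due to [12]. Placing coupled coordinates at distant nodes follows [8], [13].

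The paper makes three contributions.

1. On every connected network, the mean regret can be made $(1+o(1))\sqrt T$, with $O(n)$ numbers per link per round on average. With longer messages, every individual center also has regret $\tilde O(\sqrt{DT}+D\sqrt n)$ (Theorem 2).
2. The additive term $D\sqrt n$ is necessary. On long rings and large grids, the topology stops mattering after about $nD^2$ rounds and not before (Theorem 4, Corollary 1).
3. For the hinge loss under a Lasso constraint, we bound the costs of learning, topology and privacy by three separate additive terms (Theorems 1 and 3).

Section II gives the model and the algorithms. Section III treats privacy and Section IV utility. Section V proves the lower bounds, and Section VI concludes.

## II. System Model

### A. Communication Graph

**Assumption 1.** The $m\ge2$ centers form a known connected undirected graph of diameter $D$. There are $T\ge2$ rounds. In round $t$, center $j$ chooses a model $w_t^j$, receives a loss $f_t^j$, and then exchanges one message with each neighbor.

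Our algorithms use a breadth-first spanning tree. One pass up or down this tree takes at most $D$ rounds. Local computation is unrestricted.

### B. Online Learning

**Assumption 2.** Models lie in a compact convex set $W$ with nonempty interior, contained in the unit ball of $\mathbb R^n$. Each $f_t^j$ is convex on $W$. After receiving it, center $j$ can compute at any $w\in W$ its value and a subgradient $\nabla f_t^j(w)$ of norm at most 1.

The global loss is $f_t=\frac1m\sum_jf_t^j$, with subgradient $\nabla f_t=\frac1m\sum_j\nabla f_t^j$. We write $\|g\|_H^2=g^\top Hg$. The letters $c$ and $C$ denote positive absolute constants.

In the *sparse model*, $n\ge2$, $W$ is the unit $\ell_1$ ball, and $f_t^j(w)=[1-y_t^j\langle w,x_t^j\rangle]_+$ with $\|x_t^j\|_\infty\le1$ and $y_t^j=\pm1$. These losses are affine on $W$.

### C. Differential Privacy

**Definition 1.** Consider two data sequences that differ in one record of a center $i$. Let $V$ and $V'$ consist of all messages and the states of all other centers in the two runs. An algorithm has *$(\epsilon,\delta)$-private messages* if $\Pr[V\in E]\le e^\epsilon\Pr[V'\in E]+\delta$ for every such pair and every event $E$.

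As in [1], the protection covers what a center transmits. Its own predictions may use its own raw data.

### D. Distributed Online Learning Algorithms

Fix $\theta\in(0,1]$. Cut time into blocks whose lengths alternate between $5D\lceil\theta^{-2}\rceil$ and $5D$, starting with the former. One copy of Algorithm 1 handles the odd blocks and a second copy handles the even blocks. Each copy communicates while the other is playing. An incomplete last block is padded with zero losses.

**Algorithm 1** (one copy, with block length $B$ and $T'$ actual rounds). Set
$$
\kappa=\frac{\theta}{360},\qquad
\lambda_1=\sqrt{(1+2\theta)T'+\frac{2nB^2\ln T}{\kappa^2}},\qquad
\eta=\frac{\kappa^2\lambda_1}{B^2}.
$$
Let $a_r=1+\theta+\theta r/B$ and $U_1(w)=\lambda_1\|w\|^2/2$. In block $b=1,\dots,K$, number the rounds $s=1,\dots,B$ and proceed as follows.

1. Every center computes the mean $z$ and covariance $\Sigma$ of the density $p\propto e^{-\eta U_b}$ on $W$. Put $H=\eta\Sigma$.
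2. In round $s$, center $j$ plays
$$
w_s^j=z-H\sum_{r<s}a_rg_r^j,\qquad g_r^j=\nabla f_r^j(z).
$$
3. After the block, a set $P$ of centers is *probed*. Under *random probing*, $P$ is one uniformly random center. Under *full probing*, it contains all centers. Everyone learns $f_s$ and $\nabla f_s$ at $z$ and at $w_s^j$, for all $s$ and all $j\in P$.
4. With $g_s=\nabla f_s(z)$ and $G_r=\sum_{s\ge r}g_s$, define
$$
\begin{aligned}
\ell_s(w)&=f_s(z)+\langle g_s,w-z\rangle,\\
h_s(w)&=\max_{j\in P}\big[f_s(w_s^j)+\langle\nabla f_s(w_s^j),w-w_s^j\rangle-\ell_s(w)\big]_+,\\
Q_b&=\tfrac12\|G_1\|_H^2+\tfrac1B\textstyle\sum_{r=1}^B\|G_r\|_H^2 .
\end{aligned}
$$
5. Set $\lambda_{b+1}=\lambda_b+\theta Q_b$ and $U_{b+1}=U_b+\sum_s(\ell_s+h_s)+\theta Q_b\|\cdot\|^2/2$.

Step 3 takes five passes. The root announces $P$, collects the probed models, broadcasts them, collects the sums of values and subgradients, and broadcasts the averages. Thus $5D$ rounds suffice, and each tree edge carries $O(Bn|P|)$ numbers per block.

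For the sparse model we use a discrete analogue. A model is a distribution over the $N=2n$ vertices $\pm e_k$ of $W$. Up to an additive constant, its loss is its inner product with $l_t^j=(-y_t^jx_t^j,\ y_t^jx_t^j)\in[-1,1]^N$. Two copies again alternate, now with $B=2D$.

**Algorithm 2** (one copy). Set $\eta=\min\{1/(4B),\sqrt{\ln N/T}\}$ and $\tilde L_0=0$. In block $b$:

1. Put $p_k\propto\exp(-\eta\tilde L_{b-1,k})$ and $H=\eta(\operatorname{diag}p-pp^\top)$.
2. In round $s$, center $j$ plays $q_s^j=p-2H\sum_{r<s}l_r^j$.
3. After the block, each center releases a noisy sum of its loss vectors over blocks $1,\dots,b$, as specified in Section III. Two passes give everyone the average $\tilde L_b$ of these releases.

The correction in step 2 sums to zero, and its $k$-th entry has size at most $4\eta Bp_k\le p_k$. Hence $q_s^j$ is a distribution.

## III. Privacy Analysis

This section concerns Algorithm 2. We use tree aggregation [14], with the noise equalized as in [15].

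### A. Adding Noise

Let $\Lambda=\lfloor\log_2T\rfloor+1$. In each copy, a center sums its loss vectors over every dyadic interval of blocks.

**Lemma 1.** The list of these sums has $\ell_2$ sensitivity at most $2\sqrt{N\Lambda}$.

*Proof.* A record belongs to one copy and to at most $\Lambda$ intervals. It changes each of their sums by at most $2\sqrt N$. ∎

For $\epsilon,\delta\in(0,1)$, the center adds independent $\mathcal N(0,\varsigma^2I)$ noise to each sum, where $\varsigma^2=8N\Lambda\ln(1.25/\delta)/\epsilon^2$. It assembles each prefix from at most $\Lambda$ noisy sums. It then adds fresh Gaussian noise, so that the error of the release has law exactly $\mathcal N(0,\Lambda\varsigma^2I)$.

### B. Guaranteeing Privacy

**Theorem 1.** Algorithm 2 has $(\epsilon,\delta)$-private messages.

*Proof.* By Lemma 1 and the Gaussian mechanism [16, Theorem A.1], the noisy sums of center $i$ are $(\epsilon,\delta)$-private. The messages and the other centers' states depend on the records of center $i$ only through these sums. ∎

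## IV. Utility Analysis

**Definition 2.** Let $\bar w_t=\frac1m\sum_jw_t^j$ and $F^*=\min_{w\in W}\sum_tf_t(w)$. The regrets of center $j$, of the network, and of the averaged model are
$$
R_j=\sum_tf_t(w_t^j)-F^*,\qquad
R_{\rm net}=\frac1m\sum_jR_j,\qquad
R_{\rm avg}=\sum_tf_t(\bar w_t)-F^*.
$$

The regret in [1] equals $mR_{\rm avg}$. Convexity gives $R_{\rm avg}\le R_{\rm net}$. We prove upper bounds for $R_{\rm net}$ and lower bounds for $R_{\rm avg}$, so each result holds for both.

We use two published facts.

**(F1)** [17, Section 5]. Linear images of log-concave random vectors are log-concave. A real log-concave $Y$ with mean 0 and variance 1 has density at most 1. It satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|>r]\le e^{1-r}$.

**(F2)** [18]. Let $p\propto e^{-V}$ on a convex body, where $V$ is $\beta$-strongly convex. Every $L$-Lipschitz function $\varphi$ satisfies
$$
\operatorname{Var}_p\varphi\le\frac{\mathbb E_p\|\nabla\varphi\|^2}{\beta},\qquad
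\ln\mathbb E_pe^{-\varphi}\le-\mathbb E_p\varphi+\frac{L^2}{2\beta}.
$$

The next two lemmas show that a bend near the mean has a proportionate expectation, and that this expectation raises the potential.

**Lemma 2.** Let $p$ be a log-concave density on $W$ with mean $z$ and covariance $\Sigma$. Let $w=z+\Sigma^{1/2}v$ with $\|v\|\le1/120$. Then $w\in W$. Moreover, $h(w)\le\frac14\mathbb E_ph$ for every convex $h:\mathbb R^n\to[0,\infty)$ with $h(z)=0$.

*Proof.* Put $w'=z+24\Sigma^{1/2}v$. In every direction, $w'$ is within $1/5$ of a standard deviation of the mean. By (F1), every closed halfspace containing $w'$ has mass at least $1/e-1/5>1/6$. So $w'$ cannot be separated from $W$, and both $w'$ and $w$ lie in $W$.

A subgradient of $h$ at $w'$ gives such a halfspace on which $h\ge h(w')$. Hence $h(w')\le6\,\mathbb E_ph$. Convexity gives $h(w)\le h(w')/24$. ∎

**Lemma 3.** In the setting of (F2), let $\varphi\ge0$ be $\sqrt\beta$-Lipschitz. Then $\ln\mathbb E_pe^{-\varphi}\le-\frac14\mathbb E_p\varphi$.

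*Proof.* If $\mathbb E\varphi\ge1$, this follows from the second inequality in (F2).

Otherwise $q=\Pr[\varphi>2]\le1/2$. Let $\psi=[\varphi-2]_+$. Since $(\mathbb E\psi)^2\le q\,\mathbb E\psi^2$, the first inequality in (F2) gives $\mathbb E\psi^2\le2\operatorname{Var}\psi\le2q$. Therefore
$$
\mathbb E\psi\le\sqrt2\,q\le\mathbb E\min\{\varphi,2\}/\sqrt2 .
$$
It follows that $\mathbb E\varphi\le(1+1/\sqrt2)\,\mathbb E\min\{\varphi,2\}$, and so
$$
-\ln\mathbb Ee^{-\varphi}\ge\mathbb E(1-e^{-\varphi})\ge\frac{1-e^{-2}}2\,\mathbb E\min\{\varphi,2\}\ge\frac14\mathbb E\varphi .\qquad∎
$$

Now fix one copy of Algorithm 1. Each $h_s$ is nonnegative, convex and 2-Lipschitz, and $h_s(z)=0$. Also $\ell_s+h_s\le f_s$ on $W$, with equality at $w_s^j$ for $j\in P$. Define
$$
\Phi_b=-\frac1\eta\ln\int_We^{-\eta U_b},\qquad J_b=\sum_s\mathbb E_ph_s .
$$

**Lemma 4.** In every block, all played models lie in $W$, and
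$$
\sum_s(f_s-\ell_s)(w_s^j)\le\frac{J_b}4\qquad\text{for } j\in P,\tag{1}
$$
$$
\Phi_{b+1}-\Phi_b\ge\sum_sf_s(z)+\frac{J_b}4-\frac{1+\theta/2}2\|G_1\|_H^2 .\tag{2}
$$

*Proof.* The function $U_b$ is $\lambda_b$-strongly convex, so (F2) holds with $\beta=\eta\lambda_b$. Hence
$$
\Sigma\preceq I/\beta,\qquad H\preceq I/\lambda_b,\qquad \eta B/\sqrt\beta\le\kappa .\tag{3}
$$
Since $a_r\le3$, we have $w_s^j=z+\Sigma^{1/2}v$ with $\|v\|\le3\kappa\le1/120$. Lemma 2 gives feasibility and (1).

For (2), let $X\sim p$ and $h=\sum_sh_s$. Dropping the nonnegative quadratic term in step 5 gives
$$
\Phi_{b+1}-\Phi_b\ge\sum_sf_s(z)-\frac1\eta\ln\mathbb Ee^{-\eta\langle G_1,X-z\rangle-\eta h(X)} .
$$
Put $\tau=2\kappa$. By Hölder's inequality, the logarithm is at most
$$
(1-\tau)\ln\mathbb Ee^{-\eta\langle G_1,X-z\rangle/(1-\tau)}+\tau\ln\mathbb Ee^{-\eta h(X)/\tau}.\tag{4}
$$
By (3), the function $\eta h/\tau$ is $\sqrt\beta$-Lipschitz. Lemma 3 bounds the second term of (4) by $-\eta J_b/4$.

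The exponent in the first term has the form $xY$, with $Y$ as in (F1) and $x=\eta\|G_1\|_\Sigma/(1-\tau)\le2\kappa$. The tail bound gives $\mathbb E|Y|^k\le e\,k!$, so
$$
\ln\mathbb Ee^{xY}\le\frac{x^2}2+\frac{ex^3}{1-x}\le\frac{x^2}2(1+22\kappa).
$$
The first term of (4) is therefore at most $\frac\eta2\|G_1\|_H^2\cdot\frac{1+22\kappa}{1-2\kappa}$. The last fraction is at most $1+\theta/2$, which proves (2). ∎

**Lemma 5.** On the rounds of one copy, $\mathbb ER_{\rm net}\le\lambda_1+2$. Under full probing this holds without the expectation, and also
$$
\max_jR_j\le C\theta^{-1}\Big(\lambda_1+\sqrt{(BT+B^2)\ln T}\Big).
$$

*Proof.* **The total potential.** Let $u$ minimize the total loss of the copy, with value $F^*$. On the set $(1-1/T)u+W/T\subseteq W$ we have $U_{K+1}\le F^*+2+\lambda_{K+1}/2$. This set has volume $T^{-n}\operatorname{vol}W$, while $\int_We^{-\eta U_1}\le\operatorname{vol}W$. Thus
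$$
\Phi_{K+1}-\Phi_1\le F^*+2+\frac{\lambda_{K+1}}2+\frac{n\ln T}\eta .\tag{5}
$$

**The averaged local steps.** All centers use the same $z$ and $H$, so $\bar w_s=z-H\sum_{r<s}a_rg_r$. By the choice of $a_r$,
$$
\sum_{r,s}a_{\min(r,s)}\,g_r^\top Hg_s
=(1+\theta)\|G_1\|_H^2+\frac\theta B\sum_r\|G_r\|_H^2
=\Big(1+\frac\theta2\Big)\|G_1\|_H^2+\theta Q_b .
$$
Separating the diagonal terms gives
$$
\sum_s\langle g_s,\bar w_s-z\rangle=-\frac{1+\theta/2}2\|G_1\|_H^2-\frac{\theta Q_b}2+\frac12\sum_sa_s\|g_s\|_H^2 .
$$
The first term on the right cancels the last term of (2), which is the cost of delay. Using (3), we obtain
$$
\sum_s\ell_s(\bar w_s)+\frac{J_b}4\le\Phi_{b+1}-\Phi_b-\frac{\lambda_{b+1}-\lambda_b}2+\frac{1+2\theta}{2\lambda_1}\sum_s\|g_s\|^2 .
$$
Sum over the blocks and apply (5). For every realization,
$$
\sum_b\Big(\sum_s\ell_s(\bar w_s)+\frac{J_b}4\Big)-F^*
\le2+\frac{\lambda_1}2+\frac{(1+2\theta)T'}{2\lambda_1}+\frac{nB^2\ln T}{\kappa^2\lambda_1}
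=\lambda_1+2 .\tag{6}
$$

**The network regret.** Since $\ell_s$ is affine, the mean loss of the centers in a block equals
$$
\sum_s\ell_s(\bar w_s)+\frac1m\sum_j\sum_s(f_s-\ell_s)(w_s^j).
$$
Under full probing, (1) bounds the second term by $J_b/4$. Under random probing, the probe is drawn after the block. So (1) bounds that term by the conditional expectation of $J_b/4$ given everything before the draw. In both cases (6) gives the claim.

**The individual regrets.** Assume full probing and put $G_{B+1}=0$. By (3) and Cauchy–Schwarz,
$$
\sum_s\langle g_s,w_s^j-z\rangle=-\sum_ra_r\,G_{r+1}^\top Hg_r^j\le3B\sqrt{Q_b/\lambda_b}.
$$
The last term of (2) has size at most $2Q_b$. Moreover, $\sum_bQ_b\le\lambda_{K+1}/\theta$ and $n\ln T/\eta\le\lambda_1/2$. Hence (1), (2) and (5) give
$$
R_j\le2+\frac{3\lambda_{K+1}}\theta+3B\sqrt{K\textstyle\sum_bQ_b/\lambda_b}.\tag{7}
$$
Since $\lambda_1\ge3B$, we have $\theta Q_b\le3B^2/(2\lambda_b)\le\lambda_b$. It follows that $\lambda_{b+1}^2\le\lambda_b^2+5B^2$, and so $\lambda_{K+1}^2\le\lambda_1^2+5B^2K$. The inequality $x\le2\ln(1+x)$ on $[0,1]$ then gives
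$$
\theta\sum_bQ_b/\lambda_b\le2\ln(\lambda_{K+1}/\lambda_1)\le\ln(1+K).
$$
Substitute these bounds and $K\le\min\{T,\,T/B+1\}$ into (7). ∎

**Theorem 2 (Topology-free regret).** Under Assumptions 1 and 2, for every $\theta\in(0,1]$ and every sequence of losses, even one chosen adaptively, Algorithm 1 satisfies
$$
\mathbb ER_{\rm avg}\le\mathbb ER_{\rm net}\le(1+3\theta)\sqrt T+C\theta^{-3}D\sqrt{n\ln T}.\tag{8}
$$
Under full probing the algorithm is deterministic, and in addition
$$
\max_jR_j\le C\theta^{-4}\sqrt{(DT+nD^2)\ln T}.\tag{9}
$$

*Proof.* Each regret is at most the sum of the corresponding regrets of the two copies. Both copies have $B\le10D/\theta^2$. The first has $T'\le T$ and the second has $T'\le\theta^2T$. Their two values of $\lambda_1$ therefore sum to at most
$$
\sqrt{1+2\theta}\,(1+\theta)\sqrt T+C\theta^{-3}D\sqrt{n\ln T}.
$$
Apply Lemma 5 and $\sqrt{1+2\theta}\,(1+\theta)\le(1+\theta)^2\le1+3\theta$. ∎

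Three observations follow.

1. On a ring, (8) improves the rate of [4] by a factor of order $\sqrt D$ once $T\ge nD^2\ln T$. There is no conflict with the lower bound of [4], because well-informed centers can have negative regret.
2. For constant $\theta$ and $T\ge nD$, (9) matches that worst-center lower bound up to $O(\sqrt{\ln T})$. The gain for the system thus costs almost nothing in the individual guarantee.
3. The network is used only in step 3. The theorem therefore holds for time-varying graphs and delayed links, with longer messages, whenever flooding reaches every center within $D$ rounds.

The same cancellation works with private messages.

**Theorem 3.** In the sparse model, for every fixed data sequence, Algorithm 2 satisfies
$$
\mathbb ER_{\rm net}\le C\left(\sqrt{T\ln n}+D\ln n+\frac{\ln T}\epsilon\sqrt{\frac{n\ln n\,\ln(2/\delta)}m}\right).
$$

*Proof.* Fix one copy, and let $L_b$ be its true average cumulative loss vector. For $b\ge1$, the error $\tilde L_b-L_b$ has law $\mathcal N(0,\Lambda\varsigma^2I/m)$. The expected loss in a block depends only on this marginal law. We may therefore replace all the errors by a single vector $\xi$ with that law. Using $\xi$ in the first block as well changes the regret by at most $2B$.

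Put $\Psi_b=-\eta^{-1}\ln\sum_k\exp(-\eta(L_{b-1}+\xi)_k)$. In block $b$, let $l_s=\frac1m\sum_jl_s^j$ and $G=\sum_sl_s$. Since $2\eta B\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\Psi_{b+1}-\Psi_b\ge\langle p,G\rangle-\|G\|_H^2 .
$$
The mean loss of the centers in the block is
$$
\langle p,G\rangle-2\sum_{r<s}l_s^\top Hl_r=\langle p,G\rangle-\|G\|_H^2+\sum_s\|l_s\|_H^2 .
$$
Also $\|l_s\|_H^2\le\eta$. Telescoping bounds the regret by $\ln N/\eta+\eta T+2\|\xi\|_\infty$. Finally, $\mathbb E\|\xi\|_\infty\le\varsigma\sqrt{2\Lambda\ln(2N)/m}$. ∎

## V. Lower Bounds

Averaging can add quantities known at distant centers, but it cannot multiply them. We construct hinge losses for which a good model must contain the product of two distant signs.

**Theorem 4.** Let $W$ be the unit ball of $\mathbb R^n$ with $n\ge2$. Suppose that two sets of at least $\alpha m$ centers each are at distance $\Delta\ge1$. Consider any randomized algorithm, with messages of any length. There are a margin $\gamma>0$ and a fixed sequence of losses $[\gamma-y\langle w,x\rangle]_+$, with $\|x\|\le1$ and $y=\pm1$, such that
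$$
\mathbb ER_{\rm avg}\ge\max\Big\{\sqrt T,\ \frac\alpha{40}\min\{\Delta\sqrt n,\sqrt{\Delta T},T\}\Big\}.
$$

*Proof.* The first bound is the centralized argument of [19]. Take $\gamma=y=1$ and give every center the same unit vector $x_t$, orthogonal to $\sum_{s<t}x_s$. Choose its sign so that $\langle x_t,\mathbb E\bar w_t\rangle\le0$. The algorithm's expected loss is at least $T$, while $F^*=T-\sqrt T$.

For the second bound, choose subsets $S$ and $S'$ of the two sets, each of size $\lceil\alpha m\rceil$. Put
$$
B=\lceil\Delta/2\rceil,\qquad K=\min\{\lfloor n/2\rfloor,\lceil T/B\rceil\},\qquad\gamma=(32K)^{-1/2}.
$$
Use $K$ consecutive blocks of length $B$, truncated at time $T$. Each block has its own pair of coordinate vectors $e,e'$ and its own independent uniform signs $\sigma,\sigma'$. During the block:

- centers in $S$ receive $x=\sigma e/4$ and $y=1$;
- centers in $S'$ receive $x=(\sigma'e'-e)/\sqrt2$, with a fresh uniform label $y$ in each round.

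All other records have $x=0$.

Let $u$ be the sum over the blocks of $4\gamma(\sigma e+\sigma\sigma'e')$. Then $\|u\|=1$. In each active round, $u$ has loss 0 on $S$ and loss $\gamma$ on $S'$.

Within a block, a model can depend on $\sigma$ only if its center is within distance $B-1$ of $S$. The same holds for $\sigma'$ and $S'$. Since $2(B-1)<\Delta$, no model depends on both signs. Hence
$$
\mathbb E[\sigma\sigma'\langle\bar w_t,e'\rangle]=0 .
$$
Put $\nu=\mathbb E[\sigma\langle\bar w_t,e\rangle]$ and $\zeta=\langle\bar w_t,\sigma'e'-e\rangle/\sqrt2$. Then $\mathbb E|\zeta|\ge|\mathbb E[\sigma\zeta]|=|\nu|/\sqrt2$.

Averaged over the fresh label, the loss on $S'$ is $\gamma+\frac12[|\zeta|-\gamma]_+$. By Jensen's inequality, the expected excess losses over $u$ on $S$ and on $S'$ sum to at least
$$
[\gamma-\nu/4]_++\tfrac12\big[|\nu|/\sqrt2-\gamma\big]_+
\ \ge\ \gamma-\frac\nu4+\frac{|\nu|}{2\sqrt2}-\frac\gamma2\ \ge\ \frac\gamma2 .
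$$
So the expected regret is at least $\alpha\min\{T,KB\}/(2\sqrt{32K})$.

If $K<\lceil T/B\rceil$, then $\min\{T,KB\}/\sqrt K=B\sqrt K\ge\Delta\sqrt{n/12}$. Otherwise this ratio is $T/\sqrt{\lceil T/B\rceil}\ge\min\{T,\sqrt{\Delta T}/2\}$. Both cases give the stated bound on average over the signs and labels, and hence for some fixed choice of them. ∎

Rescaling $w$ by $1/\gamma$ turns these losses into the margin-one hinge loss of [1]. Thus no regret bound of order $\sqrt T$ can be free of both the topology and the dimension.

**Corollary 1.** Let $R^*$ be the minimax expected value of $R_{\rm avg}$, or of $R_{\rm net}$, on the unit ball with $n\ge2$.

1. For every fixed connected graph and fixed $n$, $\lim_{T\to\infty}R^*/\sqrt T=1$.
2. Put $M=\sqrt T+\min\{D\sqrt n,\sqrt{DT},T\}$. On paths, rings and two-dimensional grids,
$$
cM\le R^*\le C\sqrt{\ln(nD)}\,M .
$$
The logarithmic factor can be dropped if $T\le nD$ or $T\ge nD^2\ln(nD)$.
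3. The upper bound in part 2 holds on every connected graph. On every connected vertex-transitive graph, $R^*\ge cM/\ln m$.

*Proof.* For part 1, take $\theta=T^{-1/8}$ in (8) and use Theorem 4.

For the upper bounds, take $\theta=1$. The inequality $x\ln T\le T+x\ln x$ with $x=nD^2$ gives $R^*\le C(\sqrt T+D\sqrt{n\ln(nD)})$. Alternatively, run two alternating copies of online gradient descent [20] on blocks of length $2D$. This gives $O(\sqrt{DT}+D)$, and regret never exceeds $2T$. The best of these three bounds yields all the stated upper bounds.

Paths, rings and grids contain two sets of $\Omega(m)$ centers at distance $\Omega(D)$. Theorem 4 then gives the lower bound in part 2.

In a vertex-transitive graph, every ball of radius $r=\lceil D/2\rceil-1$ has at most $m/2$ vertices, since two such balls can be chosen disjoint. We use the standard ball-growing argument with $d=\lfloor r/\log_{4/3}m\rfloor$. Around a remaining vertex, increase the radius from 0 in steps of $d$. Stop when the next step would multiply the number of remaining vertices covered by at most $4/3$. Keep those currently covered as a cluster, delete the next ball, and repeat.

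Each cluster lies in a ball of radius $r$, so it has at most $m/2$ vertices. The clusters are more than $d$ apart and together hold at least $3m/4$ vertices. They can therefore be grouped into two sets of at least $m/8$ vertices each, at distance $\Omega(D/\ln m)$. Apply Theorem 4. ∎

## VI. Conclusion

The statement of Li et al. that topology has little influence is true for a suitable algorithm once the horizon is long enough. A network then learns, on average, as well as one machine, including the leading constant. On long rings and large grids the required horizon is about $nD^2$, and the hinge loss already forces it.

Several questions remain. A factor $\sqrt{\ln(nD)}$ separates our bounds at intermediate horizons. The diameter can overstate the cost on graphs where only a few centers are remote. Algorithm 1 uses exact moments of a log-concave density, and we have not analyzed their approximation by sampling. Finally, our privacy guarantee covers the sparse model only, and a private version of Theorem 2 for general convex losses is open.
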